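# Why Eigenvectors Look Like Clusters: Localization for Differential Clustering and Discrete Disorder on Graphs of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral differential clustering compares two generative models by diagonalizing a difference of kernel covariance matrices and reading each leading eigenvector as one sample type. When there are many types, the eigenvalues are nearly tied, and perturbation theory cannot justify this reading. We show that sampling noise can justify it, through Anderson localization.

We consider finitely many sample types, an integer novelty threshold, and a finite-precision kernel whose nonzero entries form a graph of polynomial growth. Sample counts are Poisson, with means bounded above and, for the test model, below. We prove that the spectral projections above a constant threshold are localized, even when the two models are identical. If the test means are large and comparable and the overlaps are small, almost every type is close to an exact eigenvector. Neither result assumes an eigenvalue gap, and the constants do not depend on the number of types.

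The disorder here is discrete and unique continuation fails, so we develop a localization criterion that needs neither a Wegner estimate nor unique continuation. It also yields localization near the bottom of the spectrum for the Anderson–Bernoulli model with rational coupling on every infinite connected graph of polynomial growth.

## 1. Introduction

Generative models are increasingly compared by the kinds of samples they produce, in addition to scalar scores. The KEN and FINC methods [1, 2] do this with the matrix $C_{\mathbf X}-\rho C_{\mathbf Y}$, where $C_{\mathbf X}$ and $C_{\mathbf Y}$ are the kernel covariances of test and reference samples. Each leading eigenvector assigns scores to samples, and the highest-scoring samples are displayed as one novel mode.

The experiments in [2] show coherent modes on datasets with a thousand categories. This calls for an explanation. If two overlapping types have the same sample counts, their eigenvectors can be sums and differences of the two, however small the overlap. Ties are unavoidable among many equally frequent types. An eigenvector could therefore combine unrelated types that interact through long chains of other types.

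The same resonance problem arises for an electron in a random potential. Here the potential is the difference of the sample counts. Three features make this instance difficult. The potential is integer-valued, the overlaps have no lattice structure, and some eigenvectors are exactly supported on a few types. The classical localization proofs require continuous disorder. The proofs for discrete disorder that we know require lower bounds on eigenvectors far from their peaks, and such bounds are false here.

Our approach measures a resonance against the amplitude that escapes from it. We surround a resonant region by successive shells. Crossing a shell cannot increase the number of resonant directions. The fresh randomness in the shell removes one direction with a probability that does not depend on how small the escaping amplitude is.

Our main contributions, all for graphs of polynomial growth, are as follows:

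- A localization criterion for finite-range, finite-precision matrices with discrete disorder (Theorem 1).
- Localization of the leading spectral projections in differential clustering, for Poisson counts with bounded, nondegenerate means (Theorem 2).
- Alignment of eigenvectors with single types when counts are large and overlaps are small (Theorem 3).
- Edge localization for the Anderson–Bernoulli model with rational coupling, and with any positive coupling on $\mathbb Z^d$ (Theorem 4).

## 2. Related Work

**Spectral comparison of generative models.** Zhang, Li and Farnia [1] relate the spectrum of a covariance difference to the mode frequencies of well-separated mixtures. Zhang, Jalali, Li and Farnia [2] approximate it by random Fourier features, bounding eigenvalue errors and eigenvector residuals. A small residual does not prevent mixing between nearly tied modes. Results on individual eigenvectors of kernel operators, such as [3], assume that overlaps are small compared with eigenvalue gaps.

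**Localization with continuous disorder.** The multiscale analysis of Fröhlich and Spencer [4] and von Dreifus and Klein [5] uses a Wegner estimate, which bounds the probability of an eigenvalue near a given energy. The fractional moment method [6] also needs regular single-site laws. We use the multiscale scheme of [4]. Our passage from one energy to all energies is in the spirit of [5, 7].

**Localization with discrete disorder.** Carmona, Klein and Martinelli [8] treated dimension one. Bourgain and Kenig [9] proved edge localization in the continuum by unique continuation, and [10] treated Poisson potentials. Ding and Smart [11] proved the Bernoulli case on $\mathbb Z^2$, and Li and Zhang [12] on $\mathbb Z^3$. The device of free and frozen sites comes from [9, 11].

The closest mechanism to ours is due to Imbrie [13], who treats $\mathbb Z^d$ with weak hopping and a potential uniform on many values. He reduces the number of resonant eigenvalues using influential sites at growing distances, which he finds through a lower bound on eigenfunctions. Influences of geometrically separated sizes also appear in Bourgain's alloy model [14]. Our shell argument needs no lower bound on eigenfunctions. We make no priority claim for the lattices $\mathbb Z^d$. The point of Theorem 4 is that it includes graphs on which unique continuation is false.

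## 3. Preliminaries

### 3.1. Sample Types and the Conditional Covariance Matrix

Let $X$ be a finite set of sample types. Type $x$ has a unit feature vector $\phi_x$, test probability $p_x$ and reference probability $p'_x$. Write $\Phi e_x=\phi_x$ and $K=\Phi^\top\Phi$. Each model produces a Poisson number of samples with mean $n$. The counts $N_x\sim\mathrm{Poi}(np_x)$ and $N'_x\sim\mathrm{Poi}(np'_x)$ are then independent. For an integer threshold $\rho\ge1$, set
$$\Lambda=\sum_x w_x\phi_x\phi_x^\top,\qquad w_x=N_x-\rho N'_x .$$
Thus $\Lambda/n$ is the Poissonized conditional covariance matrix of [1, 2]. An eigenvector $\psi$ gives type $x$ the score $\langle\phi_x,\psi\rangle$.

### 3.2. Overlap Graph and Eigenvector Correlator

Join distinct types $x,y$ when $K_{xy}\ne0$. Distances and balls refer to this graph. Throughout, we assume that for positive integers $A,d$,
$$|B(x,r)|\le Ar^d\qquad\text{for all }x\text{ and all }r\ge1. \tag{1}$$
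For example, (1) holds for a compactly supported kernel on separated points of $\mathbb R^d$.

Let $\Pi_\lambda$ be the projection onto the eigenspace of $\Lambda$ for $\lambda$. Define
$$Q_I(x,y)=\sum_{\lambda\in I}|\langle\phi_x,\Pi_\lambda\phi_y\rangle|\le1 .$$
For a simple eigenvalue, the summand is the modulus of the product of the two scores. A small $Q_I(x,y)$ means that no such eigenvector scores both types highly. For a repeated eigenvalue only the projection is canonical.

### 3.3. A Common Matrix Form

Let $T$ be a deterministic symmetric matrix on a finite graph satisfying (1), with $\|T\|\le1$ and $T_{xy}=0$ when $\mathrm{dist}(x,y)>1$. We consider
$$H=\mathrm{diag}(a)+\mathrm{diag}(b)\,T,$$
where the pairs $\omega_x=(a_x,b_x)$ are independent and take countably many values. We allow two cases.

- **(C)** $H=\mathrm{diag}(w)K$, with $\Lambda$ as above.
- **(S)** $b$ is a deterministic constant. We then put $\Lambda=H$ and $\phi_x=e_x$.

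In both cases $\Lambda\Phi=\Phi H$.

Call $\lambda$ *generic* if, for every possible $\omega$, it differs from all $a_x$ and from all eigenvalues of principal submatrices of $H$. Only countably many values are excluded. For generic $\lambda$ and $C\subset X$, put
$$g_x=\frac{b_x}{\lambda-a_x},\qquad G_C=(\mathrm{Id}-gT_{CC})^{-1}g .$$
Here $g$ acts diagonally, and the symmetric matrix $G_C$ is extended by zero outside $C$. The equation $Hc=\lambda c$ becomes $c=gTc$.

We write $\partial C$ for the outer vertex boundary of $C$, and $C^{+t}$ for its $t$-neighborhood. The notation $\|\cdot\|_F$ means the Euclidean or operator norm after restriction to the index set $F$.

## 4. A Localization Criterion for Discrete Disorder

Fix an integer $\ell_0$ and a closed interval $I\subset[-e^{\ell_0},e^{\ell_0}]$ of positive length. In case (C), require $|\lambda|\ge1$ on $I$. Fix a deterministic set $S\subset X$, possibly empty, whose points are more than 10 apart. Put $\alpha=d+33$ and $q=d\alpha+2$.

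Give each site a *label*, which may be any function of $(\omega_x,\lambda)$. For each generic $\lambda\in I$, let $D_0$ be a set of *bad* sites determined by the labels. Our hypotheses are the following.

- **(H0) Finite precision.** The entries of $H$ have a common deterministic denominator at most $e^{\ell_0}$, and second moments at most $e^{\ell_0}$.
- **(H1) Rare bad sites.** The event $x\in D_0$ depends on the labels in $B(x,\ell_0)$ and has probability at most $\ell_0^{-q}$. For each $\omega$, the interval $I$ splits into at most $\ell_0$ intervals on which this event is constant.
- **(H2) Invertibility elsewhere.** $\|G_C\|\le\ell_0$ for every $C\subset X\setminus D_0$.
- **(H3) Remaining randomness.** Given the labels, each $x\notin D_0\cup S$ satisfies $|g_x|\le\ell_0$ and $\mathbb P(|g_x-t|\ge e^{-\ell_0})\ge1/\ell_0$ for every real $t$.

Algorithm 1 removes bad sites scale by scale, and is used only in the proof. It maintains the remaining bad sites $D_k$ and a *frozen* set $Z_k\supset D_k$. Sites of $F_k=X\setminus Z_k$ are *free*.

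Keep only the edges with an endpoint within distance 2 of $Z_k$, and call the resulting components *cells*. A union of cells is *admissible*. The *hull* of a set is the smallest admissible set containing it.

> **Algorithm 1: Multiscale screening at a generic $\lambda$**
>
> Start with $Z_0=D_0\cup S$. For $k=0,1,\dots$, put $\ell=\ell_k$, $R=\ell^{d+31}$ and $\ell_{k+1}=\ell^\alpha$.
>
> 1. Split $D_k$ into *groups*, the components obtained by joining points at distance at most $10R$.
> 2. Call a group *small* if fewer than $\ell$ balls of radius $2\ell$ cover it.
> 3. For each small group $D$, let $C$ be the hull of $D^{+R}$. Let $\Xi(C)$ be the restriction of $T(G_C-G_{C\setminus D})T$ to $X\setminus C$.
> 4. Call $D$ *screened* if $\|\Xi(C)\|\le\ell^{-2}$.
> 5. Add all these sets $C$ to $Z_k$ to form $Z_{k+1}$. Delete the screened groups from $D_k$ to form $D_{k+1}$.

**Theorem 1.** *There are $\gamma=\gamma(d)>0$ and $\ell_*=\ell_*(A,d)$ with the following property. If $\ell_0\ge\ell_*$ and (H0)–(H3) hold, then*
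$$\mathbb E\,Q_I(x,y)\le\exp\big(-\mathrm{dist}(x,y)^\gamma\big)\qquad\text{whenever }\mathrm{dist}(x,y)\ge\ell_0^{1/\gamma}.$$

A screened group may still have an arbitrarily large resolvent, since we control only its effect on the outside. This allowance is necessary. If $w$ vanishes at all neighbors of $x$, then $\Lambda\phi_x=w_x\phi_x$. Hence every positive integer is an eigenvalue with positive probability, and no Wegner estimate holds there.

## 5. Applications

### 5.1. Localization of the Leading Modes

**Theorem 2.** *In the model of Section 3.1, assume (1), that the entries of $K$ are multiples of $2^{-s}$, and that $1/B\le np_x\le B$ and $np'_x\le B$ for all $x$. There are $\gamma'(d)>0$ and positive constants $\lambda_0,C_0,c_0$, depending only on $A,d,s,\rho,B$, such that*
$$\mathbb E\,Q_{[\lambda_0,\infty)}(x,y)\le C_0\exp\big(-\mathrm{dist}(x,y)^{\gamma'}\big)\qquad\text{for all }x,y .$$
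*Moreover, with probability tending to one as $|X|\to\infty$:*

1. *At least $c_0|X|$ eigenvalues, counted with multiplicity, are at least $\lambda_0$.*
2. *Every unit eigenvector with a simple eigenvalue at least $\lambda_0$ has scores of modulus at most $|X|^{-10}$ outside one ball of radius $C_0(\log|X|)^{1/\gamma'}$.*

The overlaps may be large here, and the theorem applies when $p=p'$. A coherent displayed mode is therefore not, by itself, evidence that the two models differ.

### 5.2. Identification of Single Sample Types

**Theorem 3.** *There is $\delta=\delta(d)>0$ such that the following holds for $m\ge m_0(A,d,\rho,B)$. Assume (1), that the entries of $K$ are multiples of $2^{-s}$ with $s\le m^\delta$, and that for all $x$,*
$$m\le np_x\le Bm,\qquad np'_x\le Bm,\qquad\sum_{y\ne x}|K_{xy}|\le m^{-2/3}.$$
*Then every type $x$ satisfies $\mathbb E\max_\lambda\|\Pi_\lambda\phi_x\|^2\ge1-m^{-1/20}$.*

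The number of types is unrestricted. For fixed $m$ and growing $|X|$, a typical count difference is shared by unboundedly many types. Nevertheless, a typical $\phi_x$ is close to an exact eigenvector.

### 5.3. The Anderson–Bernoulli Model

**Theorem 4.** *Let $\mathcal L$ be the Laplacian, degree minus adjacency, of an infinite connected graph satisfying (1). Let $H=\mathcal L+\kappa\,\mathrm{diag}(\xi)$, where the $\xi_x$ are i.i.d. Bernoulli with parameter in $(0,1)$ and $\kappa>0$ is rational. There are $E_0,C_0>0$ such that*
$$\mathbb E\sup_f|f(H)_{xy}|\le C_0\exp\big(-\mathrm{dist}(x,y)^\gamma\big),$$
*where $f$ ranges over Borel functions with $|f|\le1$ that vanish outside $[0,E_0)$. Almost surely, the spectrum in $[0,E_0)$ is nonempty and pure point. On $\mathbb Z^d$, the conclusion holds for every real $\kappa>0$.*

## 6. Conclusion

Discrete sampling noise localizes the eigenvectors used in differential clustering, for finite-precision kernels with overlap graphs of polynomial growth. Our model treats each type as one feature vector and uses the exact kernel. It does not cover random Fourier feature error or give size-independent bounds for the untruncated Gaussian kernel. The latter needs a further hypothesis: two types with equal nonzero weights have eigenvectors $\phi_1\pm\phi_2$ at every Euclidean distance. We leave graphs of exponential growth open.

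## Appendix A. Proofs

Throughout, $\ell_0$ is sufficiently large in terms of $A$ and $d$.

### A.1. Matrix Identities and the Induction Hypothesis

For a symmetric matrix $M$ on a set $Y$, write $\mathsf G[M]=(\mathrm{Id}-gM)^{-1}g$. The following identities hold whenever the matrices $\mathsf G$ in them exist.

For disjoint $C$ and $Y$, eliminating the variables in $C$ gives
$$(G_{C\cup Y})_{YY}=\mathsf G[(T+TG_CT)_{YY}]. \tag{2}$$
The resolvent and Woodbury identities read
$$\mathsf G[M']-\mathsf G[M]=\mathsf G[M](M'-M)\mathsf G[M'], \tag{3}$$
$$\mathsf G[M+U\Theta U^\top]-\mathsf G[M]=\mathsf G[M]U\big(\Theta^{-1}-U^\top\mathsf G[M]U\big)^{-1}U^\top\mathsf G[M], \tag{4}$$
where $\Theta$ is invertible. The inverse in (4) exists by the determinant lemma. Finally, replacing $g$ by $g'$ changes $\mathsf G[M]$ by
$$(\mathrm{Id}-gM)^{-1}(g'-g)(\mathrm{Id}-Mg')^{-1}. \tag{5}$$

**Proposition 5.** *For every $k$ and every generic $\lambda\in I$:*

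- **(a)** *If $\mathrm{dist}(x,D_k)>\ell_k$, the cell of $x$ lies in $B(x,\ell_k)$.*
- **(b)** *Every admissible $C$ satisfies $\|G_{C\setminus D_k}\|_{F_k}\le\Gamma_k$, where $\Gamma_k^{-1}=\ell_0^{-1}-\sum_{i<k}\ell_i^{-2}$. In particular, $\Gamma_k\le2\ell_0$.*
- **(c)** *Changing $\omega$ on $F_k$ while keeping the labels changes neither $Z_k$ nor $D_k$. Given the labels and $(Z_k,\omega|_{Z_k})$, the free variables are independent, with their laws given the labels.*
- **(d)** *Membership of $x$ in $Z_k$ and $D_k$ depends only on $\omega$ in $B(x,\ell_k)$. As $\lambda$ varies, it is constant on each of at most $\ell_k^{5d+2}$ intervals covering $I$.*
- **(e)** *$\mathbb P(x\in D_k)\le\ell_k^{-q}$. For $k\ge1$, this probability is also at most $e^{-\ell_{k-1}}$.*

For $k=0$, these follow from (H1), (H2) and the separation of $S$. Assume them at level $k$, and write $\ell=\ell_k$, $L=\ell_{k+1}$ and $F=F_k$.

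We use two geometric facts. First, all sites within distance 2 of the inner or outer boundary of an admissible set are free.

Second, suppose that every point at distance exactly $t+\ell+1$ from a set $V$ is more than $\ell$ away from $D_k$. Then
$$\mathrm{hull}(V^{+t})\subset V^{+(t+\ell)}. \tag{6}$$
Otherwise a cell meeting $V^{+t}$ would, being connected, contain such a point, contradicting (a). In particular, (6) applies to each group for $t\le2R$.

**Lemma 6 (decay).** *Let $O_1\supset\dots\supset O_m$ be admissible and disjoint from $D_k$. Suppose that $c=gTc$ on $O_1$, and that $c$ vanishes on $\partial O_i\setminus O_{i-1}$ for $i\ge2$. Then*
$$\|c\|^2_{O_m\cap F}\le e^{-(m-1)/(5\ell^2)}\|c\|^2_{O_1\cap F}.$$

*Proof.* Put $E_i=\|c\|^2_{O_i\cap F}$. On $O_i$ we have $c=G_{O_i}T(c1_{\partial O_i})$. Both boundaries of $O_i$ are free, so (b) gives $E_i\le4\ell^2(E_{i-1}-E_i)$. Iterate this inequality. ∎

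### A.2. Screening a Small Group

**Lemma 7.** *Given the labels and $(Z_k,\omega|_{Z_k})$, a small group $D$ fails to be screened with probability at most $\ell^{d+2}e^{-\ell^2}$.*

*Proof.* We have $|D|\le\ell^{d+2}$ and $\mathrm{diam}\,D\le14\ell R$. Let $C_t=\mathrm{hull}(D^{+t})$ and $\varepsilon=\ell^{-2}$. For $0\le j\le J=\ell^{d+26}$, let $n_j$ be the number of eigenvalues of $\Xi(C_{j\ell^5})$ with modulus greater than $\varepsilon$.

Deleting $D$ amounts to setting $g=0$ there, so (5) gives $n_0\le|D|$. The group is screened exactly when $n_J=0$. We will show that $n_{j+1}\le n_j$ always, and that
$$\mathbb P\big(n_{j+1}<n_j\ \big|\ \omega\text{ on }C_{j\ell^5}\big)\ge\ell^{-22}\qquad\text{if }n_j>0. \tag{7}$$
This suffices. Divide the $J$ steps into $\ell^{d+2}$ blocks of length $\ell^{24}$. The probability that $n_j$ stays positive and constant through a given block is at most $e^{-\ell^2}$.

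Fix $j$. Write $C=C_{j\ell^5}$, $C'=C_{(j+1)\ell^5}$ and $Y=C'\setminus C$, and condition on $\omega|_C$. Set
$$M^0=(T+TG_{C\setminus D}T)_{YY},\qquad G^0=\mathsf G[M^0]=(G_{C'\setminus D})_{YY},\qquad T_{\rm out}=T_{X\setminus C',\,Y}.$$
By (2),
$$\Xi(C')=T_{\rm out}\big(\mathsf G[M^0+\Xi(C)]-G^0\big)T_{\rm out}^\top. \tag{8}$$

**Step 1: little amplitude crosses the shell.** Let $u$ be a unit vector on $\partial C$. Apply Lemma 6 to $c=G_{C'\setminus D}u$ and the sets
$$O_i=C'\setminus C_{j\ell^5+2\ell i},\qquad 1\le i\le\lfloor\ell^4/2\rfloor-1 .$$
Its boundary condition follows from (6). The last set contains the inner boundary of $C'$, and $\|c\|_F\le2\ell$. Hence
$$\|T_{\rm out}G^0u\|\le\theta:=e^{-\ell^2/25}.$$

**Step 2: the number of large eigenvalues cannot grow.** Split the spectral decomposition of $\Xi(C)$ as $\Xi_s+U\Theta U^\top$. Here $\|\Xi_s\|\le\varepsilon$, and $U$ has $n_j$ orthonormal columns supported on $\partial C$.

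Put $M=M^0+\Xi_s$ and $\widetilde G=\mathsf G[M]$. The matrix $\Xi_s$ is supported on $F$, and $\varepsilon\|G^0\|_F\le1/2$. Therefore $\widetilde G$ exists, and (b), (3) and Step 1 give
$$\|M\|\le3\ell,\qquad\|\widetilde G\|_F\le4\ell,\qquad\|T_{\rm out}\widetilde G\,1_{\partial C}\|\le2\theta .$$
By (c), these bounds hold for all possible values of the free variables in $Y$. The matrices $M,U,\Theta$ do not depend on those variables.

Let $N=\Theta^{-1}-U^\top\widetilde GU$. Equations (3), (4) and (8) give
$$\Xi(C')=T_{\rm out}G^0\Xi_s\widetilde GT_{\rm out}^\top+(T_{\rm out}\widetilde GU)\,N^{-1}\,(T_{\rm out}\widetilde GU)^\top .$$
The first term has norm at most $2\theta^2\varepsilon$, and the second has rank at most $n_j$. Thus $n_{j+1}\le n_j$.

Suppose that $n_j>0$ and $|N_{11}|\ge\tau:=e^{-3\ell}$. Then $N$ has an eigenvalue of modulus at least $\tau$. Separating it writes $\Xi(C')$ as a matrix of rank at most $n_j-1$ plus a matrix of norm at most $2\theta^2\varepsilon+4\theta^2/\tau\le\varepsilon$. So $n_{j+1}<n_j$. It remains to show that the event $\mathcal E=\{|N_{11}|<\tau\}$ fails with probability at least $\ell^{-22}$.

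**Step 3: fresh randomness removes one direction.** Let $u$ be the first column of $U$. Put
$$f=(\mathrm{Id}-Mg)^{-1}u=u+M\widetilde Gu,\qquad V=Y\cap(\partial C)^{+1}.$$
The sites of $V$ are free. The rows of $M$ indexed by $V$ are supported on free sites, and those indexed by $\partial C$ are supported on $V$. Hence $\|f\|_V\le1+12\ell^2$. Restricting $u=f-Mgf$ to $\partial C$ also gives $1\le(1+3\ell^2)\|f\|_V$. Therefore
$$\ell^{-5}\le\sum_{z\in V}f_z^2\le\ell^5. \tag{9}$$

For $z\in V$, obtain $\omega^z$ by resampling site $z$ given its label. Primes denote the resulting quantities. We have $f'-f=(M+M\widetilde GM)(g'-g)f'$, so
$$|f_z|\le\big(1+2\ell(3\ell+36\ell^3)\big)|f'_z|\le\ell^5|f'_z|. \tag{10}$$
By (5),
$$|N'_{11}-N_{11}|=|g'_z-g_z|\,|f_zf'_z| .$$

Call $z$ *strong* if $f_z^2\ge e^{-\ell}$. Since $|V|\le AL^d$, strong sites contribute at least $\ell^{-5}/2$ to (9). If $z$ is strong and $|g'_z-g_z|\ge e^{-\ell}$, then $N_{11}$ changes by at least $e^{-2\ell}\ell^{-5}>2\tau$. So for $\omega\in\mathcal E$ and strong $z$, (H3) gives $\omega^z\notin\mathcal E$ with probability at least $1/\ell$.

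Each $\omega^z$ has the same law as $\omega$. Using (10) and then (9),
$$\frac{\mathbb P(\mathcal E)}{2\ell^6}\le\sum_{z\in V}\mathbb E\big[f_z^2\,1_{\omega^z\notin\mathcal E}\big]\le\ell^{10}\sum_{z\in V}\mathbb E\big[(f'_z)^2\,1_{\omega^z\notin\mathcal E}\big]\le\ell^{15}\,\mathbb P(\mathcal E^c).$$
Hence $\mathbb P(\mathcal E^c)\ge\ell^{-22}$, which proves (7). ∎

### A.3. Proof of Proposition 5

We verify each statement at level $k+1$.

**(a)** By (6), all cells that merge because of a small group $D$ lie in $D^{+2R}$. These neighborhoods are disjoint and have diameter at most $L$. If the new cell of $x$ lies in none of them, it is an old cell and $x$ is more than $R$ away from every small group. If also $\mathrm{dist}(x,D_{k+1})>L$, then (a) at level $k$ applies.

**(b)** Let $C$ be admissible at level $k+1$, and hence at level $k$. Let $E$ be its intersection with the union of the hulls $C_R$ of the screened groups. Put $Y=C\setminus(D_{k+1}\cup E)$.

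Use (2) to eliminate $E$ from $C\setminus D_{k+1}$, and $E\setminus D_k$ from $C\setminus D_k$. No edge leaving $C$ touches any of these hulls. So the two resulting matrices on $Y$ differ by a restriction of the direct sum of the matrices $\Xi(C_R)$. This difference has norm at most $\ell^{-2}$ and is supported on $F_{k+1}$.

By (3), the norm $v=\|G_{C\setminus D_{k+1}}\|_{F_{k+1}}$ satisfies $v\le\Gamma_k+\Gamma_k\ell^{-2}v$. Hence $v\le\Gamma_{k+1}$.

**(c)** The set $Z_{k+1}$ is determined by $Z_k$ and $D_k$. The screening tests inspect only variables in $Z_{k+1}$.

**(d)** Small groups have diameter at most $14\ell R$. Deciding whether a group near $x$ is small, forming its hull and testing it therefore use only variables in $B(x,L)$.

The old memberships in this ball are constant on each of at most $2AL^d\ell^{5d+2}$ intervals. On each interval, only the test for the group containing $x$ can change the status of $x$. Put $\nu=AL^d$. Since $G_C=(\lambda-H_{CC})^{-1}\mathrm{diag}(b)$, clearing denominators turns this test into positive semidefiniteness of a matrix polynomial of size at most $\nu$ and degree at most $4\nu$. The signs of the coefficients of its characteristic polynomial decide the test. The nonzero coefficients have at most $4\nu^3$ roots in total. The resulting number of intervals is at most $L^{5d+2}$.

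**(e)** If $x$ lies in a group that is not small, a greedy selection gives $\ell$ points of $D_k\cap B(x,L)$ that are pairwise more than $2\ell$ apart. By (d), their memberships are independent. This case has probability at most $(AL^d\ell^{-q})^\ell\le\ell^{-\ell}$. Adding the bound of Lemma 7 gives $\mathbb P(x\in D_{k+1})\le e^{-\ell}\le L^{-q}$. ∎

### A.4. Proof of Theorem 1

Put $\beta=2d+10$ and $\gamma=1/(4\alpha^2\beta)$. Let $r=\mathrm{dist}(x,y)\ge\ell_0^{1/\gamma}$. We may assume that $r$ is finite, since otherwise $Q_I(x,y)=0$. Choose the largest $k$ with $\ell_k^\beta\le r$, and write $\ell=\ell_k$. Then $k\ge1$ and $\ell_{k-1}\ge r^{4\gamma}$. Define
$$\mu(x,y)=\max_{\lambda\in I}|\langle\phi_x,\Pi_\lambda\phi_y\rangle| .$$

**Step 1: all energies at once.** By (d), the set of $\lambda$ with $z\in D_k$ agrees, up to a countable set, with a union $J_z$ of at most $\ell^{5d+2}$ open intervals. Every generic point of $J_z$ has $z\in D_k$.

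Take $z\in B(x,r/3)$ and $z'\in B(y,r/3)$. Then $J_z$ and $J_{z'}$ are independent. If they meet, one of them has a left endpoint $t$ such that the other contains $(t,t+\eta)$ for some $\eta>0$. Condition on the first set and approach $t$ from above through generic values. Fatou's lemma and (e) give
$$\mathbb P(J_z\cap J_{z'}\ne\emptyset)\le2\ell^{5d+2}e^{-\ell_{k-1}}.$$
Also, by (H0), each entry of $H$ exceeds $e^\ell$ in modulus with probability at most $e^{-\ell}$.

So outside an event of probability at most $\exp(-r^{3\gamma})$, two things hold. All entries of $H$ in the two balls have modulus at most $e^\ell$. For all but countably many $\lambda'\in I$, at least one ball is disjoint from $D_k$. We work on this good event.

**Step 2: an eigenvector is small on a boundary.** Fix an eigenvalue $\lambda\in I$. Choose generic $\lambda'\to\lambda$ along which the same ball avoids $D_k$ and the set $Z_k$ is constant. By symmetry, assume that this ball is $B(y,r/3)$.

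The vectors $(\lambda'-\lambda)(\lambda'-H)^{-1}e_x$ solve $c=gTc$ away from $x$. They converge to a vector $c$ with $Hc=\lambda c$ and $\Phi c=\psi:=\Pi_\lambda\phi_x$. In case (S) this is the spectral theorem. In case (C) it follows, with $c_z=w_z\langle\phi_z,\psi\rangle/\lambda$, from
$$(\lambda'-H)^{-1}=\frac1{\lambda'}\Big(\mathrm{Id}+\mathrm{diag}(w)\Phi^\top(\lambda'-\Lambda)^{-1}\Phi\Big).$$
In both cases,
$$|c_z|\le(1+|H_{zz}|)\,|\langle\phi_z,\psi\rangle|. \tag{11}$$

Let $C$ be the hull of $B(y,1)$. By (6), $C\subset B(y,\ell+1)$, so $\nu:=|C|\le\ell^{d+1}$. Apply Lemma 6 to the hulls of $B(y,t)$, where $t$ runs downward through the positive multiples of $2\ell$ up to $r/4$. Then let $\lambda'\to\lambda$. The norm of $c$ on the inner and outer boundaries of $C$ is at most
$$h=\exp\big(-r/(100\ell^3)\big).$$

**Step 3: the score inside is small.** This is the only step that uses rationality. Let $\widehat H$ be $H_{CC}$ multiplied by the common denominator, and put $\Omega=e^{3\ell}$. Consider the integer row vectors $e_z^\top\widehat H^j$, with $z$ on the inner boundary of $C$ and $0\le j<\nu$. Each has norm at most $\Omega^\nu$. Iterating the eigenvalue equation shows that each has product at most $\nu\Omega^\nu h$ in modulus with $c|_C$.

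Select a basis of their span as the rows of a matrix $P$, and put $\mathcal N=\ker P$. If there are no such rows, put $\mathcal N=\mathbb R^C$. Integrality gives $\det(PP^\top)\ge1$, so the least singular value of $P$ is at least $(\nu\Omega^\nu)^{-\nu}$. Hence
$$c|_C=\chi+e,\qquad\chi\in\mathcal N,\qquad\|e\|\le(\nu\Omega^\nu)^{\nu+2}h\le\exp(\ell^{2d+4})\,h. \tag{12}$$

By the Cayley–Hamilton theorem, $\mathcal N$ is invariant under $H_{CC}$. Its vectors vanish on the inner boundary of $C$, so it is also invariant under $H$. Therefore $\Phi\mathcal N$ is invariant under $\Lambda$ and under $\Pi_\lambda$. Since $\Phi\mathcal N$ is orthogonal to $\phi_x$, it is orthogonal to $\psi$.

The vector $\Phi(c1_{X\setminus C})$ is orthogonal to both $\Phi\chi$ and $\phi_y$. Thus $\|\Phi\chi\|^2=-\langle\Phi\chi,\Phi e\rangle$, and
$$|\langle\phi_y,\psi\rangle|\le2\|\Phi e\|\le2\sqrt\nu\,\exp(\ell^{2d+4})\,h\le e^{-\sqrt r}.$$
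The last inequality uses $r\ge\ell^{2d+10}$. This holds for every eigenvalue in $I$, so
$$\mathbb E\,\mu(x,y)\le\exp(-r^{2\gamma}). \tag{13}$$

**Step 4: summing over eigenvalues.** Put
$$\eta_t=\sum_{\mathrm{dist}(x,z)>t}(1+|H_{zz}|)\,\mu(x,z).$$
By (11), each of the mutually orthogonal vectors $\Pi_\lambda\phi_x$, $\lambda\in I$, lies within $\eta_t$ of $\mathrm{span}\{\phi_z:z\in B(x,t)\}$. At most $2|B(x,t)|$ of them can therefore have norm greater than $2\eta_t$. Ordering them by norm gives
$$Q_I(x,y)\le2|B(x,r)|\,\mu(x,y)+4\sum_{t\ge r}|B(x,t+1)|\,\eta_t .$$
By Cauchy–Schwarz, (H0) and (13), the term of $\eta_t$ indexed by $z$ has expectation at most $2\exp\big(\ell_0/2-\mathrm{dist}(x,z)^{2\gamma}/2\big)$. Summing with (1) and using $r^\gamma\ge\ell_0$ proves the theorem. ∎

### A.5. Proof of Theorem 2

Take $a=0$, $b=Aw$ and $T=K/A$, so that $g_x=Aw_x/\lambda$. Let $\lambda_0$ be a large integer. For $t=2^i\lambda_0$, use $I=[t,2t]$, $\ell_0=t$ and $S=\emptyset$. The label records whether $|g_x|>1/2$, and such sites are bad.

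Hypothesis (H0) holds for large $\lambda_0$. Poisson tails give (H1), and a Neumann series gives (H2). The values $w_x=0$ and $w_x=1$ are both good and have probabilities bounded below in terms of $B$. This gives (H3).

Let $r=\mathrm{dist}(x,y)$. Theorem 1 handles the $O(\log r)$ windows with $t\le r^\gamma$. Let $t$ be the first remaining value. Outside an event of probability $O(e^{-ct})$, we have $|w|\le t/(2A)$ on $B(x,t)$. In that case,
$$Q_{[t,\infty)}(x,y)\le t^{-t}\|\Lambda^t\phi_x\|\le t^{-t}\|H^te_x\|_1\le2^{-t}.$$
This proves the correlator bound with $\gamma'=\gamma/2$.

For statement 1, choose at least $|X|/(A3^d)$ sites at mutual distance at least 4. Independently, and with probability bounded below, each has $w_x\ge\lambda_0$ and $w=0$ at its neighbors. The corresponding vectors $\phi_x$ are orthonormal eigenvectors.

For statement 2, use Markov's inequality and a union bound. With probability tending to one, $\sum_x|w_x|\le|X|^2$, and $Q_{[\lambda_0,\infty)}(x,y)\le|X|^{-11}$ for all pairs beyond the stated radius. Since $\lambda=\sum_xw_x\langle\phi_x,\psi\rangle^2$, some score has modulus at least $1/|X|$. Center the ball at that type. ∎

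### A.6. Proof of Theorem 3

Put $\epsilon=m^{-2/3}$ and $B'=2B(1+\rho)$. Take $a=w$, $b=\epsilon w$ and $T=(K-\mathrm{Id})/\epsilon$, so that $g_x=\epsilon w_x/(\lambda-w_x)$. Use $S=\emptyset$ and $\ell_0=\lceil m^\delta\rceil$, where $q\delta<1/6$ and $d\delta/\gamma<1/50$. We apply Theorem 1 to the two intervals forming $I=\{1\le|\lambda|\le m^2\}$.

Call $x$ bad if $|g_x|>1/2$ or $|w_x|>B'm$, and let the label record whether $x$ is bad. Every atom of $w_x$ has mass at most $m^{-1/2}$. So a site is bad with probability $O(m^{-1/6})$, which gives (H1). Distinct good values of $w_x$ give values of $g_x$ at least $m^{-5}$ apart, which gives (H3). Hypotheses (H0) and (H2) hold as before.

Let $r_0=\ell_0^{1/\gamma}$. For large $m$,
$$|B(x,r_0+1)|\le m^{1/50},\qquad\sum_{\mathrm{dist}(x,y)>r_0}\mathbb E\,Q_I(x,y)\le1/m .$$
Except with probability $O(m^{1/50-1/12})$, the following hold: $|w|\le B'm$ on $B(x,r_0+1)$, $|w_x|\ge m^{5/12}$, and $|w_x-w_y|\ge m^{5/12}$ for every other $y\in B(x,r_0)$.

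On this event, $\|(\Lambda-w_z)\phi_z\|\le B'm^{1/3}$ for $z\in B(x,r_0)$. The spectral measure of $\phi_z$ thus has mass $O(m^{-1/6})$ at distance at least $m^{5/12}/2$ from $w_z$. By Cauchy–Schwarz, $Q_I(x,y)=O(m^{-1/12})$ for each other $y$ in this ball. Also, with $\pi_\lambda=\|\Pi_\lambda\phi_x\|^2$, we have $\sum_{\lambda\in I}\pi_\lambda\ge1-O(m^{-1/6})$.

Since $K\succeq(1-\epsilon)\mathrm{Id}$, we have $\sum_y\langle\phi_y,\Pi_\lambda\phi_x\rangle^2\ge(1-\epsilon)\pi_\lambda$. Summing over $\lambda\in I$ gives
$$\max_\lambda\pi_\lambda\ge\sum_{\lambda\in I}\pi_\lambda^2\ge(1-\epsilon)\sum_{\lambda\in I}\pi_\lambda-\sum_{y\ne x}Q_I(x,y).$$
Taking expectations over the event above yields $\mathbb E\max_\lambda\pi_\lambda\ge1-O(m^{1/50-1/12})\ge1-m^{-1/20}$. ∎

### A.7. Proof of Theorem 4

Restrict $H$ to a large finite connected set $X$. The induced graph still satisfies (1). Take $a_x=\deg(x)+\kappa\xi_x$, with degrees from the infinite graph, $b=A$, and $T$ equal to minus the adjacency matrix divided by $A$.

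Let $S$ be a maximal set of points of $X$ that are more than 10 apart. The labels reveal $\xi$ on $S$ and nothing else. Fix a large integer $t$, and call $x$ bad if $\xi$ vanishes on $S\cap B(x,t)$. Once $\mathrm{diam}\,X\ge2t$, this set has at least $t/30$ points. So the probability of being bad is exponentially small in $t$.

Join each good site, by a path of length at most $t$, to a point of $S$ with $\xi=1$. Each vertex or edge is used by at most $At^d$ paths. For $v$ supported on good sites, Cauchy–Schwarz along these paths gives
$$\|v\|^2\le2At^{d+1}\max(1,\kappa^{-1})\,\langle v,Hv\rangle .$$
Take $E_0=t^{-d-2}$, $I=[0,E_0]$ and $\ell_0=t^{d+3}$. For large $t$, the last inequality gives $\|G_C\|\le A/E_0\le\ell_0$ on sets of good sites, which is (H2). Hypotheses (H0) and (H1) hold for large $t$. Off $S$, the variable $g_x$ takes two bounded values whose separation and probabilities are bounded below independently of $t$. This gives (H3).

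Theorem 1 now applies uniformly in $X$, and distances in $X$ are at least those in the infinite graph. Let $X$ exhaust the graph. The spectral measures converge weakly, and total variation on the open set $(-\infty,E_0)$ is lower semicontinuous. Fatou's lemma gives the stated bound. Since the bound is summable in $y$, the RAGE theorem gives pure point spectrum in $[0,E_0)$; see [15, Chapters 2 and 7].

To see that this spectrum is nonempty, note that by (1) every large ball contains a concentric ball with small ratio of boundary to volume. Almost surely, $\xi$ vanishes on balls of arbitrarily large radius. The indicators of the smaller balls have Rayleigh quotients tending to zero.

Finally, on $\mathbb Z^d$ take $X$ to be a box and let $\kappa>0$ be real. Only (12) needs a new proof. Choose the direction $\pm e_1$ that points from $y$ toward the farther face of the box, say $e_1$. Suppose that $z\in C$ is not on the inner boundary of $C$. Then $z+e_1\in C$, and the eigenvalue equation there expresses $c_z$ through values in $C\cup\partial C$ with larger first coordinate. Induction over at most $2\ell+3$ layers gives $|c_z|\le\Omega^{2\ell+3}h$ on $C$. This is (12) with $\chi=0$. ∎
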